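# EFFICIENT NONPARAMETRIC REGRESSION WHEN THE FAMILY OF RESPONSE DISTRIBUTIONS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Independent responses with means $g(t_i)$ are observed on a regular fixed design in $[0,1]$. We ask how much the estimation of $g$ can gain from the variance function and from other features of the response distribution. For integer $k\ge1$ and $1\le p\le\infty$, we determine the local minimax integrated squared error over balls for $\|g^{(k)}\|_p$, up to a factor $1+o(1)$, in every fixed smooth and regular finite-dimensional family of distributions with six moments. A single estimator attains all these bounds without knowing the family or the ball. If only moments are restricted, twelve of them being bounded, a sufficiently smooth variance function lowers the effective noise variance from $\sigma^2$ to exactly $\sigma^2-\mu_3^2/(\mu_4-\sigma^4)$. The universal constant in the bounds is defined variationally, and the estimator is not intended for computation.

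*Key words and phrases.* Heteroscedasticity, adaptive estimation, Fisher information, exact minimax risk, local bandwidths, variance function.

## 1. Introduction

We observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad \int_0^{t_i}f(x)\,dx=\frac{i-1}{n-1},\qquad 1\le i\le n, \tag{1.1}$$

where the design density $f$ is continuous and positive on $[0,1]$. The errors are independent with mean zero, and their distributions may depend on $i$ and $n$.

Müller and Stadtmüller (1987) estimated the variance function $\sigma^2(\cdot)$ in this model and used it to improve the estimation of $g$. Their local bandwidths give an integrated mean squared error proportional to

$$n^{-2k/(2k+1)}\int_0^1(\sigma^2/f)^{2k/(2k+1)}\,|g^{(k)}|^{2/(2k+1)}\,dt. \tag{1.2}$$

They also noted that weighting a kernel estimate by inverse variances gains nothing in the limit. The variance function thus serves only to regulate the amount of smoothing.

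Our aim is to find out how much can be gained altogether. Let $k\ge1$ be an integer and $1\le p\le\infty$. Let $W_p^k$ consist of the functions with absolutely continuous $(k-1)$th derivative and $k$th derivative in $L^p$. Given $g_0\in C^k[0,1]$, a continuous function $L>0$ and $H>0$, put

$$\mathcal G(H)=\{g\in W_p^k:\ \|(g-g_0)^{(k)}/L\|_p\le1,\ \|g-g_0\|_\infty\le H\}. \tag{1.3}$$

Local statements use $H=\eta_n=1/\log n$. We write $\|\cdot\|$ for $L^2$ and Euclidean norms, and

$$R_n(\tilde g)=n^{2k/(2k+1)}E\|\tilde g-g\|^2 .$$

With $\kappa=2/(2k+1)$ and $1/q=1-\kappa/p$, define

$$\Delta(\tau,L)=C_{k,p}\,\big\|(\tau^2/f)^{1-\kappa/2}L^\kappa\big\|_q , \tag{1.4}$$

where $C_{k,p}$ is the constant (2.1). An estimator is called *efficient with variance* $\tau^2(\cdot)$ in a sequence of models if both its maximal risk $R_n$ and the minimax value of $R_n$ converge to $\Delta(\tau,L)$. The competing estimators may use full knowledge of the models.

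We construct one estimator $\hat g$, depending only on the data and on auxiliary randomization, with the following properties for all $k,p,g_0,L$.

(a) For Gaussian errors with a continuous variance function $\sigma^2>0$, it is efficient over $\mathcal G(H)$ with variance $\sigma^2$. The upper bound persists for all errors with these variances and bounded sixth moments (Corollary 3.1).

(b) If the responses follow any fixed smooth and regular finite-dimensional family with six moments, it is locally efficient with variance equal to the Cramér–Rao bound of that family (Theorem 4.1). Ignorance of the family therefore costs nothing to first order.

(c) If only moments are restricted, twelve of them being bounded, and the variance function is localized in $C^k$, it is locally efficient with variance $\sigma^2-\mu_3^2/(\mu_4-\sigma^4)$. Localization in $C^{k-1}$ permits no gain over $\sigma^2$ (Theorem 4.2).

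The idea is to write $Y=\psi(Y)+\{Y-\psi(Y)\}$. For a suitable $\psi$, the first term carries almost all the roughness of $g$ but only part of the noise. The second term can then be smoothed much more heavily. A good $\psi$ can be found from the data because it serves in a growing number of smoothing windows.

For $p=2$, exact minimax risks go back to Pinsker (1980) and Nussbaum (1985), and Efromovich and Pinsker (1996) treated heteroscedastic errors. Bounds involving the Fisher information, for a specified family or for additive errors, are due to Golubev (1991, 1992) and Efromovich (1996). Donoho and Johnstone (1998) and Zhang (2005) obtained exact results for balls defined through wavelet coefficients. These do not carry over to (1.3), since equivalent norms need not give the same constant. We know of no earlier proof that the limit in (a) exists for $p\ne2$, for instance for Lipschitz balls.

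Closest to (b) are Linton and Xiao (2007), who adapt a local polynomial estimate to an unknown error density, and Young, Shah and Samworth (2026). The latter allow the error law to depend on the covariate and stabilize an estimated score by a second, wider window. Our two scales of smoothing are akin to theirs. Both papers use the location score, which is appropriate when a change of $g$ shifts the response distribution. In (b), the way the distribution changes with $g$ is itself unknown. The variance in (c) is familiar from quadratic estimating equations in parametric models [Godambe and Thompson (1989), Wang and Leblanc (2008)]. Selection from a list of estimators by data splitting follows Nemirovski (2000) and Yang (2000).

Section 2 constructs estimates in a Gaussian model. Section 3 defines $\hat g$ and bounds its risk, and Section 4 gives the applications. The two asymptotic bounds on which these sections rely are proved in Section 5.

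## 2. Initial estimates in the Gaussian model

In this section we observe $dZ=u\,dx+dW$ on $[0,1]$, where $W$ is a standard Wiener process. Let $\rho(U)$ be the minimax value of $E\|\hat u-u\|^2$ over $u\in U$. Write $\partial u=(u,u',\dots,u^{(k-1)})$, and for $a\in\mathbb R^k$ put

$$U(\lambda,a)=\{u\in W_p^k:\ \|u^{(k)}\|_p\le\lambda,\ \partial u(0)=0,\ \partial u(1)=a\}.$$

We define

$$C=C_{k,p}=\sup_{\lambda>0}\lambda^{-\kappa}\rho(U(\lambda,0)). \tag{2.1}$$

Suppose that $u$, $v$ and all values of an estimator have norms at most $R$, where $R\ge1$. The total variation distance between the two models is at most $\|u-v\|/2$, so

$$|\text{risk at }u-\text{risk at }v|\le 6R^2\|u-v\|. \tag{2.2}$$

This remains true for larger noise. The sets $U(\lambda,a)$ are totally bounded in $L^2$. By (2.2) and the minimax theorem for finite parameter sets, $\rho(U(\lambda,a))$ is therefore the supremum of the Bayes risks of finitely supported priors.

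We use the orthonormal basis of Alpert (1993). It begins with $k+1$ polynomials of degree at most $k$. Level $j\ge0$ contains $k+1$ functions for each dyadic interval of length $2^{-j}$. They are supported on that interval, are polynomial on its halves, and are orthogonal to polynomials of degree at most $k$. Put $[u]=\min_c\|u^{(k)}-c\|_p$. Taylor's formula on each dyadic interval gives

$$\sum_{e\in\text{level }j}|\langle u,e\rangle|\le(k+1)2^{-j(k-1/2)}[u]. \tag{2.3}$$

Soft thresholding, $s_b(z)=\operatorname{sign}(z)(|z|-b)_+$, satisfies

$$|s_b(x+\zeta)-x|\le\min(|x|,2b)+(|\zeta|-b)_+.$$

This is clear for $|\zeta|\le b$, and follows in general because $s_b$ is 1-Lipschitz. Hence

$$(s_b(x+\zeta)-x)^2\le4b|x|+2b^{-4}\zeta^6. \tag{2.4}$$

Threshold each level $j\ge j_0$ at $2^{(j-j_0)/3}$ and keep the other coefficients. If the noise variance is at most 2, then (2.3) and (2.4) bound the risk by

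$$K\{2^{j_0}+2^{-j_0(k-1/2)}[u]\}. \tag{2.5}$$

Here and below $K$ denotes constants depending only on $k$. For $\lambda\ge1$ take $2^{j_0}$ of order $\lambda^\kappa$, and for $\lambda<1$ use the estimate zero. This shows that $C<\infty$. A two-point prior shows that $C>0$.

The first lemma says that all prescribed boundary values obey the same bound as zero boundary values. It uses the sign sequence of Prouhet (1851).

**LEMMA 2.1.** *If $U(\lambda,a)$ is nonempty, then $\rho(U(\lambda,a))\le C\lambda^\kappa$.*

PROOF. Let $m=2^k$ and define signs $\omega_l$ by

$$\sum_{l=0}^{m-1}\omega_lz^l=\prod_{j=0}^{k-1}(1-z^{2^j}).$$

The product has a zero of order $k$ at 1. Thus $\sum_l\omega_l\pi(x-l)=0$ for every polynomial $\pi$ of degree less than $k$. Choose $\pi$ with $\partial\pi(1)=a$.

Draw $u_0,\dots,u_{m-1}$ independently from a finitely supported prior on $U(\lambda,a)$ with Bayes risk $\rho_0$. Extend each $u_l$ by zero to the left of $[0,1]$ and by $\pi$ to the right, and put

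$$v(x)=\sum_l\omega_lu_l(x-l).$$

Then $v$ vanishes outside $[0,m]$. On $[l,l+1]$ it equals $\omega_lu_l(\cdot-l)$ plus a nonrandom polynomial. The Bayes risk for estimating $v$ in white noise on $[0,m]$ is therefore $m\rho_0$.

The isometry $v\mapsto m^{1/2}v(m\,\cdot)$ maps $v$ into $U(m^{k+1/2}\lambda,0)$. Since $(k+\frac12)\kappa=1$, definition (2.1) gives $m\rho_0\le Cm\lambda^\kappa$. □

**LEMMA 2.2.** *Let $x_*$ be nearest to $z$ among points $x_1,\dots,x_N$ of a Hilbert space. Let $e_{ab}$ be the unit vector in the direction $x_b-x_a$, or zero if these points coincide. Then, for every $x$ and $a$,*

$$\|x_*-x\|\le\|x_a-x\|+2\max_b|\langle z-x,e_{ab}\rangle|.$$

PROOF. We have $\|x_*-x\|^2-\|x_a-x\|^2\le2\langle z-x,x_*-x_a\rangle$. Now use $\|x_*-x_a\|\le\|x_*-x\|+\|x_a-x\|$. □

Given $j_1$, the *head* $\mathbf u\in\mathbb R^\nu$ of $u$ is its vector of coefficients of levels $0,\dots,j_1-1$. For each $\nu$, fix a countable set $\Gamma_\nu$ of compactly supported Lipschitz maps $\mathbb R^\nu\to\mathbb R^\nu$ which is uniformly dense among the continuous compactly supported maps.

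**LEMMA 2.3.** *Let $0<\alpha<1$. For all sufficiently large $\Lambda$, and then for all sufficiently large $j_1$, there is a $\gamma\in\Gamma_\nu$ such that, with $\zeta\sim N(0,I_\nu)$,*

$$E\|\zeta+\gamma(\mathbf u+\zeta)\|^2\le C[u]^\kappa+\alpha\Lambda^\kappa(1+[u]/\Lambda)\quad\text{for all }u\in W_p^k. \tag{2.6}$$

PROOF. The left side is the risk of the estimate $z+\gamma(z)$ based on $z=\mathbf u+\zeta$. It suffices to prove (2.6) with a fixed multiple of $\alpha$. The $O$-constants below may depend on $k,p,\alpha$, but not on $\Lambda$ or $j_1$.

Take an independent copy $\zeta'$ of $\zeta$ and put

$$z_1=z+\alpha^{1/2}\zeta',\qquad z_2=z-\alpha^{-1/2}\zeta'.$$

These vectors are independent. We compute candidates from $z_1$ and select one using $z_2$.

(i) *Large $[u]$.* Choose $A\ge1$ with $KA^{1/2-k}\le\alpha$, and $j_0$ with $A\Lambda^\kappa\le2^{j_0}<2A\Lambda^\kappa$. By (2.5), thresholding $z_1$ has risk at most $2KA\Lambda^\kappa+\alpha\Lambda^{\kappa-1}[u]$. This is at most $2\alpha\Lambda^{\kappa-1}[u]$ when $[u]\ge A'\Lambda$, where $A'=2KA/\alpha$.

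(ii) *The case $[u]\le A'\Lambda$.* Let $c$ attain the minimum defining $[u]$. Define $v$ by $v^{(k)}=u^{(k)}-c$ and $\partial v(0)=0$, and let $\pi$ be the projection of $v$ on the polynomials of degree at most $k$. Then $v-\pi$ has polynomial coefficients zero and otherwise has the same coefficients as $u$. Moreover, $\|v\|$, $\|\pi\|$ and $\|\partial v(1)\|$ are $O(\Lambda)$.

Round $\partial v(1)$ and the coefficients of $\pi$ to multiples of $\Lambda^{-2}$, obtaining $a$ and $\tilde\pi$. Add to $v$ the Hermite polynomial with boundary data $0$ and $a-\partial v(1)$. For large $\Lambda$, the result $\tilde v$ belongs to $U(\lambda,a)$ with $\lambda=\lceil[u]\rceil+1$.

Let $u^\circ$ have head $\mathbf u$ and all other coefficients zero. For large $j_1$, (2.3) gives

$$\|u^\circ-(\tilde v-\tilde\pi)\|=O(\Lambda^{-2}).$$

Filling the missing coordinates of $z_1$ with simulated noise produces an observation of $u^\circ$ in white noise of variance $1+\alpha$.

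For each possible triple $(\lambda,a,\tilde\pi)$, apply to this observation an estimator whose maximal risk on $U(\lambda,a)-\tilde\pi$ is within 1 of the minimax value. We may take its values to have norm $O(\Lambda)$. Its head is a candidate. By Lemma 2.1, rescaling of the noise, and (2.2), the correct triple has risk at most

$$(1+\alpha)C[u]^\kappa+O(1).$$

(iii) *Selection.* There are $\Lambda^{O(1)}$ candidates. Select the one nearest to $z_2$. By Lemma 2.2 and the Gaussian maximal inequality, the root risk increases by $O((\log\Lambda)^{1/2})$. Averaging over the randomization gives a function of $z$ with risk at most

$$(1+\alpha)^2C[u]^\kappa+4\alpha\Lambda^{\kappa-1}[u]+O(\log\Lambda).$$

Since $[u]^\kappa\le\Lambda^\kappa(1+[u]/\Lambda)$, this has the required form for large $\Lambda$, even after adding 2.

(iv) *Regularization.* Project the estimate on the ball of radius $R$ around $z$. When $\|\zeta\|\le R$ the loss does not increase. Otherwise the new loss is at most $4\|\zeta\|^2$. For large $R$, the risk therefore increases by at most 1, uniformly in $u$. The estimate is now $z+\gamma_0(z)$ with $\|\gamma_0\|\le R$.

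Choose $\gamma_l\in\Gamma_\nu$, bounded by $R+1$, converging to $\gamma_0$ almost everywhere. Their risks are all at most $(\nu^{1/2}+R+1)^2$, which implies (2.6) when $[u]$ is sufficiently large. The remaining heads $\mathbf u$ form a bounded set by (2.3). On this set the risks converge uniformly by dominated convergence. Take $\gamma=\gamma_l$ with $l$ large. □

## 3. Smoothing of transformed responses

Let $M=\lceil\log n\rceil+2$. Multiples of $M$ are *test indices*, and all other indices are *training indices*. For a training index $i$, let $D_i$ be the interval of points whose nearest training point is $t_i$. Given numbers $X_i$, let $\bar X$ equal $X_i$ on $D_i$.

A *smoother* $T$ is specified by positive integers $k,\Lambda,j_1,J$, a map $\gamma\in\Gamma_\nu$, a rational $s>0$, and a step function $w$ with positive rational values on $J$ equal cells of $[0,1]$. It acts as follows.

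1. Add independent $N(0,s)$ variables to the $X_i$ and form $\bar X$.
2. Divide $[0,1]$ into $J\lceil J^{-1}(n/\Lambda^2)^{1/(2k+1)}\rceil$ equal blocks. On each block, expand $(n/w)^{1/2}\bar X$ in the basis of Section 2, rescaled to be orthonormal there.
3. Keep the polynomial coefficients, replace the head $z$ by $z+\gamma(z)$, and threshold each level $j\ge j_1$ at $2^{j/3}$.
4. Multiply the resulting function by $(w/n)^{1/2}$.

Let $\mathcal D$ consist of the polynomials of degree at most two with rational coefficients, together with a countable subset of $C_c^\infty(\mathbb R)$ which is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. A *transformation* is a map $t\mapsto\psi_t\in\mathcal D$ which is constant on each of finitely many equal cells. A transformation and two smoothers define the candidate

$$T(X)+T'(Y-X),\qquad X_i=\psi_{t_i}(Y_i). \tag{3.1}$$

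There are countably many candidates, and we enumerate them once and for all. Extend the test responses to a step function by nearest neighbors. **The estimator $\hat g$ is the candidate, among the first $M$, which is nearest to this step function in $L^2$.**

The following assumptions concern a sequence of models (1.1) with regression functions $g_n$. Here and in Theorem 5.1, $n$ may be restricted to a subsequence.

**ASSUMPTION A.** The moments $EY_i^6$ are bounded in $i$ and $n$, and $g_n\in\mathcal G(H)$ for a fixed $H$.

**ASSUMPTION B.** There are continuous functions $\tau,\omega\ge0$ with the following property. For every $\delta>0$ there are a transformation and a function $\phi$, uniformly continuous on each of its cells, such that for all large $n$:

(i) The moments $EX_i^6$ are bounded in $i$ and $n$, and

$$|\operatorname{Var}X_i-\tau^2(t_i)|\le\delta,\qquad|\operatorname{Var}(Y_i-X_i)-\omega^2(t_i)|\le\delta.$$

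(ii) $E(Y_i-X_i)=r_n(t_i)$, where the $r_n$ are uniformly bounded, belong to $W_p^k$ on each cell, and satisfy $\|r_n^{(k)}-\phi\|_p\le\delta$.

Derivatives are taken within cells, so $r_n$ may jump between them.

**THEOREM 3.1.** *Under Assumptions A and B, $\limsup R_n(\hat g)\le\Delta(\tau,L)$.*

PROOF. Fix $\alpha>0$. Apply Theorem 5.1 to the pairs $(\tau,(1+\alpha)L)$ and $(\omega,\alpha L)$. Choose $\delta$ smaller than both resulting tolerances and than $\alpha\min L$, and take the transformation from Assumption B.

The series $Y-X$ has mean function $r_n$, with $\|(r_n^{(k)}-\phi)/L\|_p\le\alpha$. The series $X$ has mean function $g_n-r_n$, with

$$\big\|\{(g_n-r_n)^{(k)}-(g_0^{(k)}-\phi)\}/L\big\|_p\le1+\alpha.$$

Hence one fixed candidate (3.1) satisfies

$$\limsup R_n^{1/2}\le\{(1+\alpha)^\kappa\Delta(\tau,L)+\alpha\}^{1/2}+\{\alpha^\kappa\Delta(\omega,L)+\alpha\}^{1/2}.$$

It is eventually among the first $M$ candidates.

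The test intervals have length $O(M/n)$, and the $g_n$ have bounded total variation. The mean of the test step function is therefore within $O((M/n)^{1/2})$ of $g_n$ in $L^2$. Its noise is independent of all candidates and has variance $O(M/n)$ in every unit direction. By Lemma 2.2, selection adds $O(Mn^{-1/2})$ to the root mean squared error. This is $o(n^{-k/(2k+1)})$. Now let $\alpha\to0$. □

**COROLLARY 3.1.** *Let $\sigma>0$ be continuous. Uniformly over $g\in\mathcal G(H)$ and over errors with variances $\sigma^2(t_i)$ and a common bound on their sixth moments,*

$$R_n(\hat g)\le\Delta(\sigma,L)+o(1).$$

*For Gaussian errors, $\hat g$ is efficient over $\mathcal G(H)$ with variance $\sigma^2$.*

PROOF. Apply Theorem 3.1, with $\psi(y)=y$, to a sequence of nearly worst models. The lower bound is Theorem 5.2 with $Q_{t,h}=N(g_0(t)+h,\sigma^2(t))$. □

REMARKS. (i) For $p=\infty$, the norm in $\Delta(\sigma,L)$ is the integral in (1.2), with the envelope $L$ in place of $|g^{(k)}|$. For $p=2$ and constant $L$, it is $L^\kappa(\int\sigma^2/f)^{2k/(2k+1)}$, the corresponding expression for a global bandwidth. The two functionals compared in Theorem 4.2 of Müller and Stadtmüller (1987) thus describe minimax risks for two different classes.

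(ii) Comparison with the known results for $p=2$ identifies $C_{k,2}$ as Pinsker's constant. We have no closed form for other $p$.

(iii) The construction and the proof of Theorem 3.1 are unchanged if the response is $Y_i^2$, while $X_i$ remains a transformation of $Y_i$. We denote the resulting estimator of the second moment function by $\hat m$.

## 4. Applications

### 4.1. Unknown families of response distributions

Let $P_{t,\theta}$ be distributions on $\mathbb R$, where $t\in[0,1]$ and $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. We call the family *regular of order $k$* if the following conditions hold.

(a) The mean is $\theta_1$, and the sixth moment is locally bounded in $(t,\theta)$.

(b) The square roots of the densities with respect to a $\sigma$-finite measure are differentiable in $\theta$ in $L^2$. They and their derivatives are continuous in $(t,\theta)$ in $L^2$. The information matrix $I(t,\theta)$ is nonsingular.

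(c) For every $\psi\in C_c^\infty(\mathbb R)$, the function $(t,\theta)\mapsto\int\psi\,dP_{t,\theta}$ is $C^k$.

**THEOREM 4.1.** (A) *Fix a family regular of order $k$ and a $C^k$ curve $\theta_0=(g_0,\lambda_0)$ in $\Theta$. Let $Y_i\sim P_{t_i,\theta(t_i)}$ independently, where $\theta=(g,\lambda)$ has components in $W_p^k$ and*

$$g\in\mathcal G(\eta_n),\qquad\|\lambda-\lambda_0\|_\infty\le\eta_n,\qquad\|(\lambda-\lambda_0)^{(k)}\|_p\le L'.$$

*Here $L'$ is any sufficiently large constant, and $\lambda$ is absent if $d=1$. Then $\hat g$ is efficient with variance*

$$\tau^2(t)=\{I(t,\theta_0(t))^{-1}\}_{11}.$$

(B) *Let $Y_i=g(t_i)+\sigma(t_i)e_i$, where $\sigma\in C^k$ is fixed and positive. Let the $e_i$ be i.i.d. with a fixed law having mean zero, variance one and finite sixth moment. Let $I_e\le\infty$ be its Fisher information for location. If $kp>1$, then $\hat g$ is efficient over the whole class $\mathcal G(H)$ with variance $\sigma^2/I_e$.*

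REMARKS. (i) The Cramér–Rao inequality gives $\tau^2\le\sigma^2$. For $d=1$, equality holds exactly when the score is linear in $y$, as in a natural exponential family. In every other case $\hat g$ improves on the Gaussian bound.

(ii) For multiplicative lognormal errors, $Y=g(t)\exp(bN-b^2/2)$ with $N$ standard normal, we obtain $\tau^2/\sigma^2=b^2/(e^{b^2}-1)$. The estimator does as well as a statistician who knows that logarithms should be taken. In (B), uniform or centered exponential errors give a maximal integrated mean squared error of $o(n^{-2k/(2k+1)})$.

(iii) For constant $L$ and $\tau>0$, (1.4) is minimized by $f\propto\tau^{2a/(a+1)}$, where $a=q(1-\kappa/2)$. For $p=2$ the optimal design density is thus proportional to $\tau$, in place of the usual $\sigma$.

(iv) The family is fixed as $n\to\infty$. Uniformity over all families is not asserted.

We verify Assumption B by the following chain rule.

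**LEMMA 4.1.** *Let the curves $\theta_n$ be bounded in $W_p^k$ on a compact interval and converge uniformly to $\theta_*$. Let $F(t,\theta)$ be $C^k$ near the graph of $\theta_*$. For large $n$, the functions $r_n=F(\cdot,\theta_n)$ belong to $W_p^k$, and*

$$r_n^{(k)}=\nabla_\theta F(\cdot,\theta_n)^T\theta_n^{(k)}+\phi_n,$$

*where the $\phi_n$ are continuous and form a Cauchy sequence in $L^p$.*

PROOF. Repeated differentiation gives the formula, with $\phi_n$ a fixed continuous function of $(t,\theta_n,\dots,\theta_n^{(k-1)})$. These derivatives are uniformly bounded. They are Cauchy in $L^p$ by the interpolation inequality

$$\|v^{(j)}\|_p\le\alpha\|v^{(k)}\|_p+c_\alpha\|v\|_\infty,\qquad j<k,\ \alpha>0,$$

applied to $\theta_n-\theta_{n'}$. The assertion follows from uniform continuity if $p=\infty$, and from bounded convergence in measure otherwise. □

In particular, Assumption B(ii) holds if $\nabla_\theta F$ is sufficiently small along the graph of $\theta_*$ on every cell. One takes $\phi=\phi_{n_0}$ with $n_0$ large.

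PROOF OF THEOREM 4.1. Consider a regular family and curves $\theta_n$, bounded in $W_p^k$, which converge uniformly to a curve $\theta_*$ in $\Theta$. Fix $t_0$. At $(t_0,\theta_*(t_0))$ let $S$ be the score, $\sigma^2$ the variance and $\tau^2=(I^{-1})_{11}$. With $\iota=(1,0,\dots,0)^T$, put $\psi^*=\iota^TI^{-1}S$.

Differentiating the mean gives $E(YS)=\iota$. Hence

$$E(\psi^*S)=\iota,\qquad\operatorname{Var}\psi^*=\tau^2,\qquad\operatorname{Var}(Y-\psi^*)=\sigma^2-\tau^2. \tag{4.1}$$

Choose a compactly supported $\psi\in\mathcal D$ close to $\psi^*$ in $L^2(P_{t_0,\theta_*(t_0)})$. Put

$$F(t,\theta)=\theta_1-\int\psi\,dP_{t,\theta},\qquad\text{so that}\qquad\nabla_\theta F=\iota-E_{t,\theta}(\psi S_{t,\theta}).$$

At the chosen point, this gradient is arbitrarily small, and the variances of $\psi(Y)$ and $Y-\psi(Y)$ are arbitrarily close to those in (4.1). All these quantities are continuous in $(t,\theta)$, so the same $\psi$ serves in a neighborhood. A finite subcover and a sufficiently fine partition into equal cells yield a transformation. By Lemma 4.1, Assumption B holds with $\omega^2=\sigma^2-\tau^2$. Applying Theorem 3.1 to a sequence of nearly worst models proves the upper bound in (A).

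For the lower bound, take a $C^k$ curve $c$, with first component 1, uniformly close to $I^{-1}\iota/\tau^2$ along $\theta_0$. The distributions

$$Q_{t,h}=P_{t,\theta_0(t)+hc(t)}$$

have mean $g_0(t)+h$. Their information $c^TIc$ is uniformly close to $\tau^{-2}$. Continuity of the $L^2$ derivative on compact sets gives the uniform differentiability and uniform integrability required in Theorem 5.2.

The perturbations $v$ of that theorem satisfy

$$\|cv\|_\infty=o(\eta_n),\qquad\|(cv)^{(k)}\|_p\le\|c\|_\infty\max L+o(1).$$

They are therefore admissible when $L'>\max L\cdot\|I^{-1}\iota/\tau^2\|_\infty$. Letting the approximation of $c$ improve proves (A).

In (B), the condition $kp>1$ makes $\mathcal G(H)$ relatively compact for uniform convergence. It suffices to consider subsequences with $g_n\to g_*$ uniformly. If $I_e<\infty$, the family is regular with $d=1$, and its information does not depend on $g_*$. Both preceding arguments apply.

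If $I_e=\infty$, we use the identity

$$I_e=\sup_{\chi\in C_c^1}\frac{\{E\chi'(e_1)\}^2}{E\chi(e_1)^2}$$

[Huber (1981), Chapter 4]. It provides $\chi$ with $E\chi'(e_1)=1$ and $E\chi(e_1)^2$ arbitrarily small. Near $t_0$, use a member of $\mathcal D$ approximating

$$y\mapsto\sigma(t_0)\,\chi\big((y-g_*(t_0))/\sigma(t_0)\big)$$

in $C^1$. The same covering argument verifies Assumption B with $\tau=0$ and $\omega=\sigma$. The lower bound is then trivial. □

### 4.2. Improving the regression estimate by the variance function

We now impose no family. Fix $\sigma^2,\mu_3\in C^k[0,1]$ and a continuous function $\mu_4$ such that

$$\sigma^2>0,\qquad\mu_4-\sigma^4>\mu_3^2/\sigma^2 .$$

For the moments of a distribution, the second inequality excludes only two-point laws. Put

$$\tau_1^2=\sigma^2-\frac{\mu_3^2}{\mu_4-\sigma^4},\qquad\tau_2^2=\mu_4-\sigma^4-\frac{\mu_3^2}{\sigma^2}.$$

We allow all independent centered errors satisfying

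$$\begin{gathered}E\varepsilon_i^2=V(t_i),\qquad E\varepsilon_i^{12}\le M_0,\\ |E\varepsilon_i^3-\mu_3(t_i)|\le\eta_n,\qquad|E\varepsilon_i^4-\mu_4(t_i)|\le\eta_n,\end{gathered} \tag{4.2}$$

where $M_0$ is any sufficiently large constant. Apart from (4.2), neighboring error distributions may be unrelated.

**THEOREM 4.2.** *Let $g\in\mathcal G(\eta_n)$ and assume (4.2), where $V$ ranges over all functions with $\|V-\sigma^2\|_{C^j}\le\eta_n$. Then $\hat g$ is efficient with variance $\tau_1^2$ if $j=k$, and with variance $\sigma^2$ if $0\le j<k$.*

REMARK. For the moments of a centered exponential distribution, $\tau_1^2=\sigma^2/2$. Smoothness of the variance function is then worth as much as doubling the sample.

PROOF. For $j<k$ the upper bound follows from Theorem 3.1 with $\psi(y)=y$.

For $j=k$, use on each small cell

$$\psi(y)=y-c(y-a)^2,$$

where the rationals $a$ and $c$ approximate $g_0$ and $\mu_3/(\mu_4-\sigma^4)$. By (4.2), Assumption B(i) holds with $\tau=\tau_1$ and $\omega^2=\sigma^2-\tau_1^2$. Furthermore,

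$$r_n=cV_n+c(g_n-a)^2.$$

The first term converges in $C^k$ on each cell. Lemma 4.1 applies to the second, whose gradient $2c(g_0-a)$ is small. Thus Assumption B(ii) holds, and Theorem 3.1 gives the upper bound.

For the lower bounds, we first construct a bounded error law with the given moments at each $t$. Put $m=\mu_3/\sigma^2$ and $b=\mu_4/\sigma^2-m^2>\sigma^2$. With probability $\sigma^2/b$, draw $x$ from the mean-zero law on the two roots of $x^2=mx+b$. Otherwise put $x=0$. The first four moments are $0,\sigma^2,\mu_3,\mu_4$.

The centered functions

$$S_1=\tau_1^{-2}\Big\{x-\frac{\mu_3(x^2-\sigma^2)}{\mu_4-\sigma^4}\Big\},\qquad S_2=\tau_2^{-2}(x^2-\sigma^2-mx)$$

satisfy $E(x^lS_{l'})=1_{\{l=l'\}}$ and $ES_l^2=\tau_l^{-2}$ for $l,l'\in\{1,2\}$.

For $j=k$, multiply the probabilities by $1+hS_1+h^2S_2$, and let $Q_{t,h}$ be the law of $g_0(t)+x$. Its mean is $g_0(t)+h$, its variance is exactly $\sigma^2(t)$, and its information at $h=0$ is $\tau_1^{-2}$.

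For $j<k$, multiply instead by $1+hx/\sigma^2$. The mean is the same and the information is $\sigma^{-2}$. Substituting $h=v(t)$ from Theorem 5.2 gives $V=\sigma^2+mv-v^2$, so that $\|V-\sigma^2\|_{C^{k-1}}=o(\eta_n)$.

In both cases the third and fourth moments change by $O(h)$. Theorem 5.2 completes the proof. □

### 4.3. Improving the variance estimate by the regression function

The usual benchmark for estimating a variance function is a smoother applied to the true squared errors [Hall and Carroll (1989), Fan and Yao (1998)]. These have variance $\mu_4-\sigma^4$. For skewed errors and a smooth mean, the efficient variance is smaller.

**THEOREM 4.3.** *Assume (4.2) and $\|g-g_0\|_{C^k}\le\eta_n$. Let $V$ range over the class (1.3) with center $\sigma^2$ and $H=\eta_n$. Let $\check g$ be $\hat g$ truncated to $[-G,G]$, where $G>\|g_0\|_\infty$ is a known constant. Then $\hat m-\check g^2$ is efficient for $V$ with variance $\tau_2^2$.*

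PROOF. Theorem 3.1, with $\psi(y)=y$ and arbitrarily small $L$, gives $R_n(\hat g)\to0$. The error of $\check g^2$ is therefore negligible.

The responses $Y_i^2$ have mean function $V+g^2$. For every $\alpha>0$ and large $n$, it belongs to the class (1.3) with center $\sigma^2+g_0^2$, envelope $(1+\alpha)L$ and $H=1$. On small cells take

$$X_i=(Y_i-a)^2-cY_i,$$

where the rationals $a$ and $c$ approximate $g_0$ and $\mu_3/\sigma^2$. Then $Y_i^2-X_i=(2a+c)Y_i-a^2$, whose mean function converges in $C^k$ on each cell. Assumption B holds with $\tau=\tau_2$ and $\omega=|2g_0+\mu_3/\sigma^2|\sigma$. Remark (iii) of Section 3 gives the upper bound.

For the lower bound, multiply the probabilities in the preceding proof by $1+hS_2$. The mean stays fixed, the variance becomes $\sigma^2+h$, and the information is $\tau_2^{-2}$. Apply Theorem 5.2. □

## 5. Asymptotic risk bounds

The proofs in this section use only Section 2 and the definition of a smoother.

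**THEOREM 5.1.** *Given $k,p,L$, a continuous $\tau\ge0$ and $\alpha>0$, there is a $\delta>0$ with the following property. Let $(X_i)$ be a rowwise independent array with bounded sixth moments such that, for large $n$,*

$$EX_i=r_n(t_i),\qquad|\operatorname{Var}X_i-\tau^2(t_i)|\le\delta,\qquad\|(r_n^{(k)}-\phi)/L\|_p\le1.$$

*Here the $r_n$ are uniformly bounded. On each cell of a fixed partition into equal cells, they belong to $W_p^k$ and the fixed function $\phi$ is uniformly continuous. Then some smoother $T$ satisfies*

$$\limsup n^{2k/(2k+1)}E\|T(X)-r_n\|^2\le\Delta(\tau,L)+\alpha.$$

REMARK. The tolerance $\delta$ depends neither on the partition nor on the bound for the sixth moments. This is needed in Theorem 3.1, where the transformation is chosen after $\delta$.

PROOF. We choose the parameters in the following order. First take a small rational $s>0$ and a small $\alpha_1>0$. Next take $\Lambda$, $j_1$ and $\gamma$ from Lemma 2.3 for $\alpha_1$, with $\Lambda$ and $j_1$ as large as required below. Then choose $\delta$ small. Finally, choose $w$ on a refinement of the given partition such that

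$$|(\tau^2+s)/(fw)-1|\le\delta.$$

From now on $X_i$ includes the added $N(0,s)$ variable.

Steps 2–4 of the smoother define a map on $L^2$ whose Lipschitz constant is independent of $n$. The $r_n$ have bounded total variation, so $\|E\bar X-r_n\|=O(n^{-1/2})$. We may therefore replace $E\bar X$ by $r_n$.

The block length $\ell$ satisfies $n\ell^{2k+1}\to\Lambda^2$. On a block $B=[x,x+\ell]$, the coefficients used by $T$ are $\langle u_B,e\rangle+\zeta_e$, where

$$u_B(y)=(n\ell/w)^{1/2}r_n(x+\ell y),$$

$$\zeta_e=\sum_ic_{ie}(X_i-EX_i),\qquad c_{ie}=(n/w)^{1/2}\int_{D_i}e^B,$$

and $e^B$ is the rescaled basis function. All limits below are uniform over blocks.

Consider the intervals $D_i$ meeting $B$. Except for a proportion $O(1/M)$ of them, $n|D_i|f(t_i)\to1$. For all of them this quantity is eventually at most 2. For small $\delta$ and large $n$, the Cauchy–Schwarz inequality therefore gives $\operatorname{Var}\zeta_e\le4$ for every $e$.

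Riemann sums show that the covariance matrix of the noise in the head differs from the identity by $O(\delta)+o(1)$. The constant depends only on $s$ and $\nu$. For each fixed $e$, we also have $\max_i|c_{ie}|\to0$, while $\sum_ic_{ie}^2$ is bounded uniformly in $e$.

By Lyapunov's theorem and convergence of second moments along subsequences, the noise in the head can be coupled to a standard normal vector with root mean squared distance $O(\delta)+o(1)$. The map $\gamma$ is bounded and Lipschitz. For small $\delta$ and large $n$, the risk of the head thus exceeds its Gaussian risk by at most 1, uniformly in $u_B$.

For the other levels, Rosenthal's inequality gives

$$E\zeta_e^6\le K+K\max_iE(X_i-EX_i)^6\sum_i|c_{ie}|^6.$$

The second term is bounded uniformly in $e$ and tends to zero for each fixed $e$. Dominated convergence over levels yields

$$\limsup\,\sup_B\sum_{j\ge0}2^{-4j/3}\sum_{e\in\text{level }j}E\zeta_e^6\le K.$$

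By (2.3) and (2.4), the levels $j\ge j_1$ eventually contribute at most $K+K2^{-j_1/6}[u_B]$. The polynomial coefficients contribute at most $4(k+1)$.

Since $K$ depends only on $k$, we may require in advance that $\alpha_1\Lambda^\kappa$ exceed the sum of these additive constants, and that $K2^{-j_1/6}\le\alpha_1\Lambda^{\kappa-1}$. Lemma 2.3 then gives

$$E\int_B(T(X)-r_n)^2\le\frac wn\Big\{C[u_B]^\kappa+2\alpha_1\Lambda^\kappa(1+[u_B]/\Lambda)\Big\}. \tag{5.1}$$

Let $\beta_n$ be the step function equal to $\ell^{-1/p}\|r_n^{(k)}-\phi\|_{L^p(B)}$ on $B$. Uniform continuity of $L$, and of $\phi$ on cells, gives

$$\|\beta_n/L\|_p\le1+o(1),\qquad[u_B]\le(1+o(1))\Lambda w^{-1/2}(\beta_n+o(1)).$$

Since $n^{-1/(2k+1)}\sim\ell\Lambda^{-\kappa}$, summing (5.1) yields

$$n^{2k/(2k+1)}E\|T(X)-r_n\|^2\le C\int w^{1-\kappa/2}\beta_n^\kappa+2\alpha_1\int(w+w^{1/2}\beta_n)+o(1).$$

By Hölder's inequality, the first term is at most $C\|w^{1-\kappa/2}L^\kappa\|_q+o(1)$. The second integral is eventually bounded in terms of $\tau,f,L$ alone. The assertion follows when $s$, $\alpha_1$ and $\delta$ are sufficiently small. □

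**THEOREM 5.2.** *Let $Q_{t,h}$, for $t\in[0,1]$ and small $|h|$, be distributions such that*

$$\sup_t\int\Big\{dQ_{t,h}^{1/2}-(1+hS_t/2)\,dQ_{t,0}^{1/2}\Big\}^2=o(h^2). \tag{5.2}$$

*Assume that, under $Q_{t,0}$, the scores $S_t$ are centered, their squares are uniformly integrable, and $I(t)=ES_t^2$ is continuous and positive. Then there are finite sets $\mathcal V_n\subset W_p^k$ whose members satisfy, uniformly,*

$$\|v^{(k)}/L\|_p\le1,\qquad\|v\|_{C^{k-1}}=O(n^{-1/(2k+1)}),$$

*and such that, for independent observations $Y_i\sim Q_{t_i,v(t_i)}$,*

$$\liminf n^{2k/(2k+1)}\inf_{\tilde v}\max_{v\in\mathcal V_n}E\|\tilde v-v\|^2\ge\Delta(I^{-1/2},L).$$

PROOF. Let $0<C'<C$. Choose $\lambda$ and a finitely supported prior $(\pi_u)$ on $U(\lambda,0)$ with Gaussian Bayes risk $\rho_0\ge C'\lambda^\kappa$. Put $w=1/(fI)$, and let $\beta>0$ be continuous with $\|\beta/L\|_p<1$.

Starting at $x_0=0$, form consecutive blocks $[x_j,x_j+\ell_j]$, as long as they fit into $[0,1]$, where

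$$\ell_j=\Big\{\frac{\lambda^2w(x_j)}{n\beta(x_j)^2}\Big\}^{1/(2k+1)}.$$

Draw $u_j$ independently from the prior and put

$$v(x_j+\ell_jy)=\{w(x_j)/(n\ell_j)\}^{1/2}u_j(y),\qquad0\le y\le1.$$

Set $v=0$ on the remaining interval. The zero boundary values ensure that $v\in W_p^k$. The $L^p$ average of $v^{(k)}$ on block $j$ is at most $\beta(x_j)$, so $\|v^{(k)}/L\|_p\le1$ for large $n$. For $l<k$ we have $\|v^{(l)}\|_\infty=O(n^{-(k-l)/(2k+1)})$. Let $\mathcal V_n$ be the set of possible values of $v$.

Both the prior and the observations are independent across blocks, so the Bayes risks add. Consider any sequence of blocks $j=j(n)$. Let $h_i(u)$ be the value of $v(t_i)$ in this block when $u_j=u$. For support points $u,\tilde u$ of the prior, Riemann sums give

$$\max_i|h_i(u)|\to0,\qquad\sum_ih_i(u)h_i(\tilde u)I(t_i)\to\langle u,\tilde u\rangle.$$

Let $\mathcal L_u$ be the likelihood ratio of the block relative to $v=0$. By (5.2) and Le Cam's second lemma [Hájek and Šidák (1967), Chapter VI], under $v=0$,

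$$\log\mathcal L_u=\sum_ih_i(u)S_{t_i}(Y_i)-\tfrac12\|u\|^2+o_P(1).$$

Uniform integrability gives Lindeberg's condition. The finite vector $(\mathcal L_u)$ therefore converges in distribution to its counterpart in the Gaussian model.

The Bayes risk of the block, divided by $w(x_j)/n$, is at least

$$E_0\min_{z\in L^2}\sum_u\pi_u\mathcal L_u\|z-u\|^2.$$

The minimum is a nonnegative continuous function of $(\mathcal L_u)$. By Fatou's lemma, the lower limit of this expectation is at least $\rho_0$. The sequence of blocks was arbitrary, so the bound is uniform in $j$.

Finally,

$$\frac{w(x_j)}n=\ell_j\,n^{-2k/(2k+1)}\,w(x_j)^{1-\kappa/2}\{\beta(x_j)/\lambda\}^\kappa.$$

Summing over blocks, the normalized Bayes risk has lower limit at least $C'\int w^{1-\kappa/2}\beta^\kappa$. By the equality case of Hölder's inequality, the supremum of this integral over the admissible $\beta$ is $\|w^{1-\kappa/2}L^\kappa\|_q$. Let $C'\uparrow C$. □
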